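# A sharp cutoff for Wasserstein $K$-means clustering of Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang, Chen and Yang (2022) gave an exact recovery guarantee for a semidefinite program (SDP) that clusters $n$ Gaussian distributions on $\mathbb R^p$ from their Wasserstein distances. It requires squared separation of order $t^2\mathcal Vp^2\log n$, where $t$ is the noise level and $\mathcal V$ bounds the operator norms of the cluster centers. We determine the optimal separation in their model, including the constant. For a fixed number of clusters of common size $m$, it is
$$8t^2\mathcal V\Big(1+\sqrt{1+\tfrac{p(p+1)}{2m\log n}}\Big)\log n .$$
Below this value every estimator fails in the worst case. Above it the SDP succeeds after a tuning-free correction of the diagonal of the distance matrix. The uncorrected SDP attains the same cutoff when $p^2=o(n\log n)$, and can fail far above it in higher dimensions. The centers may be singular, and the noise need only satisfy $t^2(p+\log n)\to0$. The proofs rest on perturbation inequalities for the Bures distance that depend on neither the dimension nor the condition number.

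## 1 Introduction

When data points are probability distributions, they can be clustered by applying the $K$-means criterion to their pairwise Wasserstein distances. This paper asks how far apart the clusters must be for the labels to be recovered exactly.

We work in the model of Zhuang et al. (2022). There is an unknown partition $G_1,\dots,G_K$ of $[n]$, with $K\ge2$ and $n_k=|G_k|$. We observe $\nu_i=N(0,V_i)$, where
$$V_i=(I+tX_i)V^{(k)}(I+tX_i),\qquad i\in G_k. \tag{1}$$
The centers $V^{(k)}$ are positive semidefinite $p\times p$ matrices. The $X_i$ are independent symmetric matrices with i.i.d. $N(0,1)$ entries on and above the diagonal. Write $d(U,V)=W_2(N(0,U),N(0,V))$ and
$$\Delta_{kl}=d(V^{(k)},V^{(l)}),\quad \Delta=\min_{k\ne l}\Delta_{kl},\quad \Delta_{\max}=\max_{k,l}\Delta_{kl},\quad m=\min_{k\ne l}\frac{2n_kn_l}{n_k+n_l}.$$
Let $\mathcal V>0$ be an upper bound on the operator norms of the centers.

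**Background on exact recovery.** Theorem 8 of Zhuang et al. (2022) states that their SDP recovers the partition with probability $1-O(1/n)$ if
$$\Delta^2\gtrsim t^2\mathcal Vp^2\log n,\qquad t\lesssim\frac{\sqrt{\log n}}{(p+\log\max_kn_k)\sqrt{\mathcal VT_v}},\qquad \min_kn_k\gtrsim\log^2n,\qquad \frac nm\lesssim\log n, \tag{2}$$
where $T_v=\max_k\operatorname{Tr}[(V^{(k)})^{-1}]$. They do not prove a lower bound.

**Our contributions.** (i) For the same SDP, we reduce the required squared separation to order $t^2\mathcal V(\log n+(n+p^2)/m)$. We remove $T_v$ and allow $t\lesssim(p+\log n)^{-1/2}$. Up to a constant, this is the whole range in which all the maps $I+tX_i$ are positive definite with high probability. (ii) We show that the term $p^2/m$ is necessary for that SDP, and introduce a diagonal correction that removes the underlying bias. (iii) We prove that the corrected SDP attains the information-theoretic cutoff, with the exact constant, in every dimension $p\geq2$.

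**Existing work.** The relaxation is due to Peng and Wei (2007). For isotropic Gaussian mixtures in Euclidean space, the exact recovery cutoff was found by Ndaoud (2022) and X. Chen and Yang (2021a), and refined by J. Chen and Yang (2026). Guarantees up to constants are known for sub-Gaussian mixtures (Giraud and Verzelen, 2018) and in Hilbert spaces (X. Chen and Yang, 2021b). These results rely on an inner product and do not apply to the curved metric $d$. We know of no earlier improvement of (2).

We borrow three ideas from this literature. The blockwise rank-one dual certificate follows Iguchi et al. (2017) and X. Chen and Yang (2021a). Correcting the diagonal for unequal noise levels was proposed for Euclidean data by Bunea et al. (2020) and Royer (2017). The Gaussian prior on the centers in our lower bound follows Ndaoud (2022). The new ingredients are the Bures inequalities in Lemmas 11 and 12, the form of the correction, and the analysis of the nonlinear likelihood of (1).

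**Notation.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Put
$$D=p(p+1)/2,\qquad \sigma^2=2t^2\mathcal V .$$
We identify symmetric matrices with $\mathbb R^D$ through their upper triangular entries, so that each $X_i$ is a standard Gaussian vector. The Euclidean norm and inner product are $|x|$ and $x\cdot y$. Thus $x\cdot y=\frac12\langle x+\operatorname{diag}x,y\rangle$ and $|x|\le\|x\|_F\le\sqrt2|x|$. The letter $C$ denotes absolute constants.

## 2 Wasserstein $K$-means clustering methods

### 2.1 Clustering based on pairwise distances

For $p\times p$ matrices $a,b$, one has (Bhatia et al., 2019)
$$d^2(aa^\top,bb^\top)=\|a\|_F^2+\|b\|_F^2-2\|a^\top b\|_1=\min_{O\text{ orthogonal}}\|a-bO\|_F^2. \tag{3}$$
If $a,b$ are symmetric with $\|a-I\|,\|b-I\|\le\eta<1$, then
$$2(1-\eta)\|a-b\|_F\le\|a^2-b^2\|_F\le2(1+\eta)\,d(a^2,b^2). \tag{4}$$
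The first inequality follows from $2(a^2-b^2)=(a+b)(a-b)+(a-b)(a+b)$, and the second from (3).

Let $A_{ij}=d^2(V_i,V_j)$. The SDP of Zhuang et al. (2022) is
$$\min\big\{\langle A,Z\rangle:\ Z\succeq0,\ Z\ge0,\ Z\mathbf 1=\mathbf 1,\ \operatorname{Tr}Z=K\big\}. \tag{5}$$
It achieves *exact recovery* if its unique solution is $Z^*=\sum_kn_k^{-1}\mathbf 1_{G_k}\mathbf 1_{G_k}^\top$. The noise in (1) is multiplicative, so clusters with larger centers are more dispersed. This biases (5).

**Example 1 (Failure of the uncorrected SDP).** Let $K=3$, $n_k=m\to\infty$ and $t^2(p+\log n)\to0$. Take
$$V^{(1)}=0,\qquad V^{(2)}=(\Delta^2/p)I,\qquad V^{(3)}=\mathcal VI,\qquad 0<\Delta^2\le t^2\mathcal Vp^2/(40m).$$
For large $n$ the minimal separation is $\Delta$. With probability tending to one, $t\|X_i\|\le1/3$ for all $i$. Then $A_{ij}\le8\Delta^2$ on $G_1\cup G_2$, so merging these two clusters raises the objective by at most $16m\Delta^2\le0.4\,t^2\mathcal Vp^2$.

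Splitting a uniformly chosen singleton from $G_3$ lowers the objective, on average, by the mean of $A_{ij}$ over distinct $i,j\in G_3$. By (4), these entries satisfy $A_{ij}\ge t^2\mathcal V\|X_i-X_j\|_F^2/4$, so their mean is at least $(0.5-o_P(1))t^2\mathcal Vp^2$. Hence, with probability tending to one, another partition has a smaller objective than $Z^*$. ∎

### 2.2 Clustering based on corrected distances

The bias arises because $A_{ii}=0$, while the other entries of a diagonal block are close to a value that depends on the cluster. We estimate this value and put it on the diagonal. Set $\hat A_{ij}=A_{ij}$ for $i\ne j$, and
$$\hat A_{ii}=\min_{j\ne i}\Big\{A_{ij}+\max_{r\notin\{i,j\}:\ A_{jr}\le A_{ij}}(A_{ir}-A_{jr})_+\Big\}, \tag{6}$$
where an empty maximum is zero. The second term matters when the nearest neighbor of $i$ lies in a different, less dispersed cluster.

The *corrected SDP* is (5) with $\hat A$ in place of $A$. The correction takes $O(n^3)$ operations and uses only the distances.

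## 3 SDP relaxation and its theoretic guarantee

For $L>0$ define
$$\bar\Delta^2(L)=4\sigma^2\Big(L+\sqrt{L^2+DL/m}\Big),\quad\text{the positive root of}\quad z^2=8\sigma^2L\Big(z+\frac{2\sigma^2D}m\Big). \tag{7}$$

**Theorem 2 (Exact recovery for clustering Gaussians).** There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1]$ and $C_\varepsilon=C_0\varepsilon^{-4}$. In model (1), suppose that
$$t^2(p+\log n)\le 1/C_\varepsilon,\qquad m\ge\max\{\log n,C_\varepsilon\},\qquad L\ge\max\{\log n,\ C_\varepsilon n/m\},$$
and
$$\Delta^2\ge(1+\varepsilon)\bar\Delta^2(L).$$

(a) The corrected SDP achieves exact recovery with probability at least $1-nKe^{-L}-Cn^{-2}$.

(b) The same holds for the uncorrected SDP (5) if also $\Delta^2\ge C_\varepsilon\,t^2p^{3/2}\mathcal V^{1/2}\Delta_{\max}/m$.

For the converse, let $\Theta(z)$ consist of all partitions into $K$ clusters of size $m=n/K$, together with all centers of operator norm at most $\mathcal V$ that satisfy $\Delta^2\ge z$.

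**Theorem 3 (Separation lower bound).** Fix $K\ge2$ and $\varepsilon\in(0,1)$. Let $n=Km\to\infty$, with $p=p_n\ge2$ and $t^2(p+\log n)\to0$. Then
$$\sup_{\hat G}\ \inf_{\Theta((1-\varepsilon)\bar\Delta^2(\log n))}\mathbb P\big(\hat G=\{G_1,\dots,G_K\}\big)\to0 .$$
The supremum is over all estimators based on $V_1,\dots,V_n$, including those that know $t$ and $\mathcal V$.

**Corollary 4 (Sharp cutoff).** In the setting of Theorem 3, the corrected SDP achieves exact recovery with probability tending to one, uniformly over $\Theta((1+\varepsilon)\bar\Delta^2(\log n))$. Thus $\bar\Delta^2(\log n)$ is the minimax cutoff. The uncorrected SDP also succeeds at this separation in each of the following cases:

- $p^2=o(n\log n)$, where the cutoff is $(16+o(1))\,t^2\mathcal V\log n$;
- $\Delta_{\max}=O(\Delta)$ and $t^2p^3=o(n^2\log n)$.

*Proof.* Apply Theorem 2 with $\varepsilon/3$ in place of $\varepsilon$ and $L=(1+\varepsilon/3)\log n$. Use $\bar\Delta^2(L)\le(1+\varepsilon/3)\bar\Delta^2(\log n)$. For part (b), use $\Delta_{\max}^2\le2p\mathcal V$ and $\Delta^2\ge t^2\mathcal V\log n$. ∎

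**Remark 5 (Comparison with the earlier guarantee).** Take $\varepsilon=1$ and $L=\max\{3\log n,C_0n/m\}$. Then the original SDP succeeds with probability $1-C/n$ once
$$\Delta^2\ge Ct^2\mathcal V\Big(\log n+\frac{n+p^2}{m}\Big).$$
When $n/m\lesssim\log n$, this improves (2) by a factor of order $\min\{p^2,m\log n\}$. By Example 1 and Theorem 3, it is the exact worst-case order for that SDP with three equal clusters.

Since $\mathcal VT_v\ge p$, the conditions (2) force $t^2(p+\log n)\lesssim1/p$. Our admissible range of $t^2$ is therefore larger by a factor of order at least $p$.

**Remark 6 (Role of curvature).** Expanding $d^2(V_i,V_j)$ produces Euclidean terms and a curvature remainder. Standard bounds on this remainder blow up as a center becomes singular. We split it into two parts. The first is built from single centers, is uniformly smooth, and is small in operator norm. The second need not be smooth, but its fluctuation is entrywise small compared with $\Delta_{kl}^2$, so the constraint $Z\ge0$ absorbs it. Lemma 12 shows that the mean of the remainder cannot cancel the signal.

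## 4 Discussion

In the minimax sense, clustering in model (1) has the same cutoff as an isotropic Gaussian mixture in dimension $p(p+1)/2$ with variance $2t^2\mathcal V$. Curvature and degeneracy of the centers cost nothing to first order. Theorem 2 allows unequal sizes and growing $K$, but we prove the matching lower bound only for a fixed number of equal clusters. We leave open the cutoff for a prescribed anisotropic set of centers, and the case of non-Gaussian centers.

## A Background on Gaussian concentration

Let $x,x'$ be independent standard Gaussian vectors. We use three standard facts.

- If $f$ is $\ell$-Lipschitz, then $\mathbb Ee^{\lambda(f(x)-\mathbb Ef)}\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$ (Boucheron et al., 2013, Theorem 5.5).
- For smooth $f$ and $q\ge1$, $\|f(x)-\mathbb Ef\|_{L^q}\le\frac\pi2\|\nabla f(x)\cdot x'\|_{L^q}$ (Pisier, 1986).
- $\|X_i\|\le C(\sqrt p+u)$ with probability at least $1-4e^{-u^2}$ (Vershynin, 2018, Corollary 4.4.8).

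A function $h(x,y)$ has *mixed constant* $\Lambda$ if
$$|h(x,y)-h(x',y)-h(x,y')+h(x',y')|\le\Lambda|x-x'||y-y'|$$
for all arguments. Its *degenerate part* is $h^\circ=h-\mathbb E_xh-\mathbb E_yh+\mathbb Eh$, with standard Gaussian expectations. It has the same mixed constant. We call $h$ degenerate if $h=h^\circ$.

**Lemma 7 (Degenerate kernels).** Let $h$ be a continuous function of polynomial growth on $\mathbb R^{D_1}\times\mathbb R^{D_2}$, and let $q\ge2$.

(a) If $h$ has mixed constant $\Lambda$, then $\|h^\circ\|_{L^q}\le C\Lambda(\sqrt{D_1q}+q)$.

(b) Let $H_{ii}=0$ and $H_{ij}=h_{ij}(X_i,X_j)$, where the $h_{ij}$ are degenerate functions as in (a) on $\mathbb R^D\times\mathbb R^D$. For all unit vectors $v,w\in\mathbb R^n$,
$$\|v^\top Hw\|_{L^q}\le C\Lambda(\sqrt{Dq}+q).$$

*Proof.* By mollifying and recentering, we may assume that the functions are smooth. Let $Q=\nabla_x\nabla_yh$. Applying Pisier's inequality in $x$ and then in $y$ gives
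$$\|h^\circ\|_{L^q}\le\tfrac{\pi^2}4\|x'^\top Q(x,y)y'\|_{L^q}\le C\big(\sqrt q\,\sup\|Q\|_F+q\sup\|Q\|\big).$$
Part (a) follows from $\|Q\|\le\Lambda$ and $\|Q\|_F\le\Lambda\sqrt{D_1}$.

For (b), let $S$ be a uniformly random subset of $[n]$. Then $v^\top Hw=4\,\mathbb E_S\sum_{i\in S,j\notin S}v_iw_jH_{ij}$. For fixed $S$, the sum is a degenerate function of $(X_i)_{i\in S}$ and $(X_j)_{j\notin S}$. Its mixed Hessian has $D\times D$ blocks of norm at most $\Lambda|v_i||w_j|$. Hence it has operator norm at most $\Lambda$ and Frobenius norm at most $\Lambda\sqrt D$. Apply the display above and Minkowski's inequality. ∎

## B Additional proofs

For each theorem we give the main argument first and prove the supporting lemmas afterwards.

### B.1 Proof of Theorem 2

Choose $R=C\sqrt{p+\log n}$ so that $\max_i\|X_i\|\le R$ with probability at least $1-n^{-2}$. Let $\hat x$ be the Frobenius projection of a symmetric matrix $x$ onto $\{\|x\|\le R\}$, obtained by clipping its eigenvalues. This map is odd and 1-Lipschitz in Frobenius norm.

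It suffices to prove the theorem with $\hat X_i$ in place of $X_i$ in (1), and we make this replacement throughout B.1. Put
$$\zeta=C_\varepsilon^{-1/2},\qquad \eta=tR\le C\zeta,\qquad \delta_n=\sigma^2(\sqrt{D\log n}+\log n).$$
No constant $C$ depends on $C_0$. We take $C_0$ large, so that in particular $\eta\le1/14$ and $n_k\ge m/2\ge3$.

**Lemma 8 (Decomposition of the distances).** For distinct $i\in G_k$ and $j\in G_l$,
$$A_{ij}=\alpha_k(X_i)+\alpha_l(X_j)+\mathcal E_{kl}+u_{kl}(X_i)+u_{lk}(X_j)+h_{kl}(X_i,X_j)+e_{kl}(X_i,X_j).$$
The terms $\mathcal E,h,e$ are symmetric under exchanging $(k,X_i)$ with $(l,X_j)$, and $\mathcal E_{kk},u_{kk},e_{kk}$ vanish. Moreover:

1. $\mathcal E_{kl}$ is deterministic and $\mathcal E_{kl}\ge(1-7\eta)\Delta_{kl}^2$.
2. $u_{kl}$ is centered and $2\sigma\Delta_{kl}$-Lipschitz.
3. $e_{kl}$ is centered, with Lipschitz constant at most $C\min\{\sigma\Delta_{kl},\ \eta\sigma\Delta_{kl}+t\Delta_{kl}^2\}$.
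4. $h_{kl}$ is degenerate with mixed constant $C\sigma^2$. The function $h_{kl}(x,\cdot)$ has Lipschitz constant at most $2\sigma^2|x|+C\eta\sigma^2(|x|+\sqrt D)$.
5. The means $\gamma_k=\mathbb E\alpha_k$ satisfy $0\le\gamma_k\le\sigma^2D$ and $|\gamma_k-\gamma_l|\le Ct^2p^{3/2}\mathcal V^{1/2}\Delta_{kl}$. With probability $1-Cn^{-2}$, $|\alpha_k(X_i)-\gamma_k|\le C\delta_n$ for all $k$ and $i\in G_k$.

**Lemma 9 (Accuracy of the correction).** With probability $1-Cn^{-2}$, $|\hat A_{ii}-2\gamma_k|\le C\delta_n$ for all $k$ and $i\in G_k$.

#### B.1.1 Proof of main result

Throughout, $i\in G_k$ and $j\in G_l$. The hypotheses imply
$$\sigma^2L\le\Delta^2,\qquad \frac{\sigma^4DL}m\le\Delta^4,\qquad n\le\zeta^2mL,\qquad \delta_n\le C\zeta m\Delta^2,\qquad \frac{\delta_n^2}{m^2}\le\frac{C\Delta^4}L. \tag{8}$$
The fourth bound uses $m\ge\zeta^{-2}$, and the fifth uses $m\ge\log n$.

*Step 1* (**Reduce the objective**). In case (a), put $A'=\hat A$ and $c_k=0$. In case (b), put $A'=A$ and $c_k=-2\gamma_k$. Let $\Gamma$ be the diagonal matrix with $\Gamma_{ii}=A'_{ii}-2\alpha_k(X_i)-c_1$. By Lemmas 8 and 9, and the extra hypothesis in case (b), with probability $1-Cn^{-2}$,
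$$|\Gamma_{ii}-(c_k-c_1)|\le C\delta_n\ \text{ for all }i,\qquad\|\Gamma\|\le C\zeta m\Delta^2. \tag{9}$$
Let $H$ and $E$ have zero diagonals and off-diagonal entries $h_{kl}(X_i,X_j)$ and $e_{kl}(X_i,X_j)$. Set
$$F_{ij}=\mathcal E_{kl}+u_{kl}(X_i)+u_{lk}(X_j)+H_{ij}+\Gamma_{ij}.$$
Feasible matrices have fixed row sums and trace. Hence $\langle A',Z-Z^*\rangle=\langle F+E,Z-Z^*\rangle$ for every feasible $Z$.

*Step 2* (**Bound the lower-order terms**). For $k\neq l$, let $w_{kl}=\mathbf 1_{G_l}/n_l-\mathbf 1_{G_k}/n_k$, so that $|w_{kl}|^2\le2/m$. Apply Lemma 7(b) and Markov's inequality on $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^{G_k}$, with $q=Cn$ and $q=Cn_k$ respectively. Since $n_k\ge\frac12\log n$, with probability $1-Cn^{-2}$, for all $k\ne l$,
$$\|H\|\le C\sigma^2(\sqrt{Dn}+n)\le C\zeta m\Delta^2,\qquad \sum_{i\in G_k}(Hw_{kl})_i^2\le\frac{C\sigma^4n_k(D+n)}m\le\frac{Cn_k\Delta^4}L. \tag{10}$$
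Let $\bar u_{kl}$ be the average of $u_{kl}(X_i)$ over $G_k$. Gaussian concentration shows that, with probability $1-Cn^{-2}$, for all indices,
$$|E_{ij}|+|\bar u_{kl}|\le C\zeta\Delta_{kl}^2,\qquad\sum_{i\in G_k}u_{kl}(X_i)^2\le Cn_k\sigma^2\Delta_{kl}^2,\qquad|X_i|\le\sqrt D+C\sqrt{\log n}. \tag{11}$$
For $E_{ij}$ we used the second bound in Lemma 8(3), together with $\sigma\sqrt{\log n}\le\Delta$ and $t\sqrt{\log n}\le\zeta$.

*Step 3* (**Bound the margins**). Let $\bar F_{i,l}$ be the average of $F$ over $\{i\}\times G_l$, and $\bar F_{kl}$ its average over $G_k\times G_l$. Define
$$g_{il}=\bar F_{i,l}-\bar F_{i,k}+\tfrac12(\bar F_{kk}-\bar F_{ll}),\qquad \bar g_{kl}=\bar F_{kl}-\tfrac12(\bar F_{kk}+\bar F_{ll}).$$
Then $\bar g_{kl}$ is the average of $g_{il}$ over $i\in G_k$. For $k\ne l$, (9)–(11) give
$$|g_{il}-\mathcal E_{kl}-S_{il}|+|\bar g_{kl}-\mathcal E_{kl}|\le C\zeta\Delta_{kl}^2,\qquad\text{where } S_{il}=u_{kl}(X_i)+(Hw_{kl})_i.$$

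Given $X_i$, the term $(Hw_{kl})_i$ is a weighted sum of independent centered functions of the other $X_r$. On the event $\Omega_i$ that $|X_i|$ obeys (11), each of these functions has Lipschitz constant at most
$$\ell=2\sigma^2(1+C\eta)(\sqrt D+C\sqrt{\log n}).$$
Integrating over the other $X_r$ and then over $X_i$ gives
$$\mathbb E\big[e^{-\lambda S_{il}}\mathbf 1_{\Omega_i}\big]\le e^{\lambda^2v_{kl}/2},\qquad v_{kl}=4\sigma^2\Delta_{kl}^2+2\ell^2/m.$$
So, outside a further event of probability at most $nKe^{-L}$, every $S_{il}$ is at least $-\sqrt{2Lv_{kl}}$.

By (7) and the separation hypothesis, $8\sigma^2L(\Delta_{kl}^2+2\sigma^2D/m)\le\Delta_{kl}^4/(1+\varepsilon)$. Therefore
$$\sqrt{2Lv_{kl}}\le\frac{1+C\zeta}{\sqrt{1+\varepsilon}}\Delta_{kl}^2+C\sigma^2\sqrt{\frac{L\log n}m}\le\Big(1-\frac\varepsilon4+C\zeta\Big)\Delta_{kl}^2 .$$
For large $C_0$, Lemma 8(1) now yields
$$g_{il}\ge\tfrac\varepsilon8\mathcal E_{kl},\qquad\tfrac12\Delta_{kl}^2\le\bar g_{kl}\le2\mathcal E_{kl}. \tag{12}$$

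*Step 4* (**Construct the certificate**). Let $\xi_{il}=g_{il}-\bar g_{kl}$. Define $B$ and $\Xi$ to be zero on the diagonal blocks, and for $k\ne l$ put
$$B_{ij}=g_{il}g_{jk}/\bar g_{kl},\qquad\Xi_{ij}=\xi_{il}\xi_{jk}/\bar g_{kl}.$$
By (12), $B_{ij}\ge\varepsilon^2\Delta_{kl}^2/256$.

The vector $(\xi_{il})_{i\in G_k}$ is obtained by centering $(S_{il}-\Gamma_{ii}/n_k)_{i\in G_k}$, and centering removes the term $c_k-c_1$. So (8)–(11) give $\sum_{i\in G_k}\xi_{il}^2\le Cn_k\Delta^2\Delta_{kl}^2/L$. The $(k,l)$ block of $\Xi$ thus has norm at most $C\sqrt{n_kn_l}\,\Delta^2/L$, and
$$\|\Xi\|\le Cn\Delta^2/L\le C\zeta m\Delta^2 .$$

Let $\Pi=I-Z^*$ and $\beta_i=\bar F_{i,k}-\bar F_{kk}/2$. Direct expansion gives
$$F_{ij}-(\Pi F\Pi)_{ij}-\beta_i-\beta_j=g_{il}+g_{jk}-\bar g_{kl}=B_{ij}-\Xi_{ij}.$$
Also $\Pi F\Pi=\Pi(H+\Gamma)\Pi$ and $\Xi=\Pi\Xi\Pi$. Hence, for feasible $Z$,
$$\langle A',Z-Z^*\rangle=\langle B+E,Z\rangle+\langle H+\Gamma-\Xi,\Pi Z\Pi\rangle .$$
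Let $z$ be the sum of the entries of $Z$ outside the diagonal blocks. Then $\Pi Z\Pi\succeq0$ and
$$\operatorname{Tr}(\Pi Z\Pi)=K-\langle Z^*,Z\rangle=\sum_{k\ne l}\frac12\Big(\frac1{n_k}+\frac1{n_l}\Big)\sum_{i\in G_k,\,j\in G_l}Z_{ij}\le\frac zm .$$
For large $C_0$, it follows that
$$\langle A',Z-Z^*\rangle\ge(\varepsilon^2/256-C\zeta)\Delta^2z\ge\varepsilon^2\Delta^2z/512 .$$
Every minimizer therefore has $z=0$, and hence $\Pi Z\Pi=0$. It is then block diagonal and constant on blocks, with unit row sums, so it equals $Z^*$. ∎

#### B.1.2 Proofs of lemmas

We first establish three deterministic inequalities. For $0<\eta\le1/14$, define the convex set
$$\mathcal M=\{M\in\mathbb R^{p\times p}:\ \|M-I\|\le3\eta,\ \|M-M^\top\|\le2\eta^2\}.$$
For $M\in\mathcal M$, write $S$ and $N$ for its symmetric and antisymmetric parts. Then $S\in\mathcal M$, $S\succeq\frac34I$ and $\|N\|\le\eta^2$. Put
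$$\phi_{ab}(M)=\|a^\top Mb\|_1=\max_{O\text{ orthogonal}}\langle a,MbO\rangle,\qquad\psi_{ab}(M)=\phi_{ab}(M)-\langle ab^\top,M\rangle .$$
The trace norm is smooth at invertible matrices, and its gradient is the orthogonal polar factor. Thus, for invertible $a,b$, we have $\nabla\psi_{ab}(M)=a(U-I)b^\top$, where $U$ is the polar factor of $a^\top Mb$.

**Lemma 10 (Weighted perturbation of the polar factor).** Let $a$ be invertible, $M\in\mathcal M$ and $G=a^\top Ma$. Let $G_1=G+J$ be invertible. Denote their orthogonal polar factors by $U$ and $U_1$, and set $W=U_1-U$ and $y=\|WG^\top\|_F$. Then
$$y\le\|JU^\top-U_1J^\top\|_F,\qquad\|aWa^\top\|_F\le2y,\qquad\|Wa^\top\|^2\le3y,\qquad\|U-I\|\le2\eta^2.$$

*Proof.* The first bound uses a Sylvester equation, as in Li (1995). Write $G=PU$ and $G_1=P_1U_1$ with $P,P_1\succ0$, and let $Y=U_1U^\top-I$. Then
$$P_1Y+YP=JU^\top-U_1J^\top.$$
Since $\langle P_1Y,YP\rangle\ge0$ and $YP=WG^\top$, the first bound follows.

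The matrix $Y$ is normal, so $\|G^\top W\|_F=\|PY\|_F=\|YP\|_F=y$. Let $Q=aWa^\top$. Since $\|M-I\|\le1/4$, we have $\|MQM^\top-Q\|_F\le\frac9{16}\|Q\|_F$. Therefore
$$\tfrac7{16}\|Q\|_F^2\le\langle Q,MQM^\top\rangle=\langle G^\top W,WG^\top\rangle\le y^2,$$
which gives the second bound.

For a unit vector $x$, put $w=W^\top x$. Then $\frac34|aw|^2\le w^\top Gw\le2\|GW^\top\|\le2y$. This gives the third bound.

Finally, suppose $Ux=e^{i\vartheta}x$ for a complex vector $x\ne0$. Then $e^{i\vartheta}x^*Px=(ax)^*M(ax)$. The right side has real part at least $\frac34|ax|^2$ and imaginary part at most $\eta^2|ax|^2$ in modulus. Hence $|e^{i\vartheta}-1|\le\frac43\eta^2$. ∎

**Lemma 11 (Curvature remainder).** Any two positive semidefinite matrices of norm at most $\mathcal V$, at Bures distance $d$, can be written as $aa^\top$ and $bb^\top$ with $\|a-b\|_F=d$, so that the following hold on $\mathcal M$. Lipschitz constants refer to the Frobenius norm.

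(a) $\nabla\psi_{aa}$ is $4\mathcal V$-Lipschitz, and $\|\nabla\psi_{aa}\|\le2\mathcal V$. Both $\psi_{aa}$ and its gradient vanish at symmetric $M$. The same holds for $\psi_{bb}$.

(b) The difference of any two of $\psi_{aa},\psi_{ab},\psi_{ba},\psi_{bb}$ has Lipschitz constant at most
$$C\min\{\mathcal V^{1/2}d,\ \eta\mathcal V^{1/2}d+d^2\}.$$

*Proof.* Suppose first that both matrices are invertible, and rescale so that $\mathcal V=1$. Choose the factors with $a^\top b$ symmetric positive definite. Then $f=b-a$ has $\|f\|_F=d$, and $a^\top f$ is symmetric.

For (a), apply Lemma 10 with $G_1=a^\top M'a$. This gives
$$\|\nabla\psi_{aa}(M')-\nabla\psi_{aa}(M)\|_F=\|aWa^\top\|_F\le2y\le4\|M'-M\|_F.$$
The other claims follow from the gradient formula, since $U=I$ when $M$ is symmetric.

For (b), take $G_1=b^\top Ma$, so that $J=f^\top Ma$. Then
$$\nabla(\psi_{ba}-\psi_{aa})(M)=f(U-I)a^\top+fWa^\top+aWa^\top. \tag{13}$$
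Since $y\le2\|J\|_F\le3d$, this has Frobenius norm at most $Cd$.

For the finer bound, let $J_0=f^\top a=a^\top f$. Then $\|J-J_0\|_F\le3\eta d$ and
$$J_0U^\top-U_1J_0=(J_0U^\top-UJ_0)-Wa^\top f.$$
Lemma 10 gives
$$y\le C\eta d+\sqrt{3y}\,d\le C\eta d+\tfrac12y+\tfrac32d^2.$$
So $y\le C(\eta d+d^2)$. The Frobenius norm of (13) is then at most $2\eta^2d+\sqrt{3y}\,d+2y\le C(\eta d+d^2)$. The other differences follow by exchanging $a$ and $b$ and using $\psi_{ab}(M)=\psi_{ba}(M^\top)$.

In the singular case, add $sI$ to both matrices and let $s\downarrow0$ along a sequence on which the factors converge. All four functions converge uniformly on $\mathcal M$. By the Arzelà–Ascoli theorem, the gradients in (a) converge along a subsequence. All the bounds pass to the limit. ∎

**Lemma 12 (Preservation of the signal).** For all $p\times p$ matrices $a,b$ and all $M\in\mathcal M$,
$$\phi_{aa}(M)+\phi_{bb}(M)-\phi_{ab}(M)-\phi_{ba}(M)\ge(1-7\eta)\,d^2(aa^\top,bb^\top).$$

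*Proof.* Both sides are unchanged when $a$ or $b$ is multiplied on the right by an orthogonal matrix. So we may assume $\phi_{ab}(M)=\langle a,Mb\rangle$. Choose an orthogonal $O$ with $\phi_{ba}(M)=\langle b,MaO\rangle$.

After multiplying $a$ and $b$ by a common orthogonal matrix, we may assume $O=O_1\oplus O_2$, where $\|O_1-I\|\le\eta$ and all singular values of $O_2-I$ exceed $\eta$. Split the columns accordingly, as $a=[a_1,a_2]$ and $b=[b_1,b_2]$.

Let $Q$ be the principal square root of $O_1$. It is real orthogonal, and $\|Q-I\|\le\eta$. Bound $\phi_{aa}$ and $\phi_{bb}$ from below using the orthogonal matrix $Q\oplus I$. Put
$$e=a_1-b_1Q^\top,\qquad f=a_2-b_2,\qquad g=a_2O_2-b_2.$$
Expanding, the left side of the lemma is at least
$$\langle e,MeQ\rangle+\tfrac12\langle f,Sf\rangle+\tfrac12\langle g,Sg\rangle+\langle a_2,Nf\rangle+\langle g,Na_2O_2\rangle .$$
The first term is at least $(1-5\eta)\|e\|_F^2$, and $S\succeq(1-3\eta)I$.

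Since $g-f=a_2(O_2-I)$, we have $\eta\|a_2\|_F\le\|f\|_F+\|g\|_F$. The sum of the last two terms is therefore bounded in modulus by
$$\eta^2\|a_2\|_F(\|f\|_F+\|g\|_F)\le2\eta(\|f\|_F^2+\|g\|_F^2).$$
The total is at least $(1-7\eta)\big(\|e\|_F^2+\frac12\|f\|_F^2+\frac12\|g\|_F^2\big)$. By (3), both $\|e\|_F^2+\|f\|_F^2$ and $\|e\|_F^2+\|g\|_F^2$ are at least $d^2(aa^\top,bb^\top)$. ∎

**Proof of Lemma 8.** For each pair of centers take the factors $a,b$ from Lemma 11. Write $C_{kl}=ab^\top=C_{lk}^\top$, $\phi_{kl}=\phi_{ab}$ and $\psi_{kl}=\psi_{ab}$. The objects $C_{kk}=V^{(k)}$ and $\psi_{kk}$ do not depend on the choice of factor. We have
$$\|C_{kl}\|\le\mathcal V,\qquad\|C_{kl}-V^{(k)}\|_F\le\mathcal V^{1/2}\Delta_{kl}. \tag{14}$$
The matrix $M=M(x,y)=(I+t\hat x)(I+t\hat y)$ lies in $\mathcal M$ and is a $Ct$-Lipschitz function of $(x,y)$. By (3),
$$A_{ij}=\operatorname{Tr}V_i+\operatorname{Tr}V_j-2\phi_{kl}(M(X_i,X_j)).$$

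The function $\psi_{kk}(M(x,y))$ is symmetric in $x,y$. Decompose it as $\bar\psi_k+r_k(x)+r_k(y)+\psi_k^\circ(x,y)$, with $\bar\psi_k$ constant, $r_k$ centered and $\psi_k^\circ$ degenerate. Let $\chi_{kl}=(\psi_{kk}+\psi_{ll}-2\psi_{kl})(M)$. Expanding $\langle C_{kl},M\rangle$ gives the stated identity, with
$$\begin{aligned}
\alpha_k(x)&=t^2\operatorname{Tr}(\hat xV^{(k)}\hat x)-\bar\psi_k-2r_k(x),\\
\mathcal E_{kl}&=\Delta_{kl}^2+\mathbb E\chi_{kl},\\
u_{kl}(x)&=-2t\langle C_{kl}-V^{(k)},\hat x\rangle,\\
h_{kl}(x,y)&=-2t^2\langle C_{kl},\hat x\hat y\rangle-\psi_k^\circ(x,y)-\psi_l^\circ(x,y),\\
e_{kl}(x,y)&=\chi_{kl}-\mathbb E\chi_{kl}+(r_k-r_l)(x)-(r_k-r_l)(y).
\end{aligned}$$

*Items 1–3.* We have $\mathbb EM=I$, and $M^\top$ has the same law as $M$. Hence $\mathcal E_{kl}=\mathbb E(\phi_{kk}+\phi_{ll}-\phi_{kl}-\phi_{lk})(M)$, and Lemma 12 gives item 1. Item 2 follows from (14), oddness of $\hat x$, and $\|x\|_F\le\sqrt2|x|$. Item 3 follows from Lemma 11(b), since $r_k-r_l$ is, up to a constant, a partial expectation of $(\psi_{kk}-\psi_{ll})(M)$.

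*Item 4.* By (14), the first term of $h_{kl}$ is degenerate, has mixed constant $2\sigma^2$, and is $2\sigma^2|x|$-Lipschitz in $y$.

The Frobenius gradient of $\psi_{kk}(M)$ with respect to $\hat y$ is the symmetric part of $t(I+t\hat x)\nabla\psi_{kk}(M)$. By Lemma 11(a), it is $Ct^2\mathcal V$-Lipschitz in $\hat x$. This gives the mixed constant. Lemma 11(a) also gives
$$\|\nabla\psi_{kk}(M)\|_F\le4\mathcal V\|N\|_F\le4\mathcal Vt\eta\|\hat x\|_F.$$
Thus $\psi_{kk}(M(x,\cdot))$ is $C\eta\sigma^2|x|$-Lipschitz, and $r_k$ is $C\eta\sigma^2\sqrt D$-Lipschitz. This proves item 4.

*Item 5.* For distinct $i,j\in G_k$, $2\gamma_k=\mathbb EA_{ij}\ge0$. Since $\psi_{kk}\ge0$, also $\gamma_k\le t^2\mathcal V\,\mathbb E\|X_i\|_F^2\le\sigma^2D$. Next,
$$\big|\|\hat xa\|_F^2-\|\hat xb\|_F^2\big|\le2\mathcal V^{1/2}\Delta_{kl}\|x\|\|x\|_F.$$
Both $\psi_{kk}$ and $\psi_{ll}$ vanish at $S$, so Lemma 11(b) gives
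$$|\psi_{kk}(M)-\psi_{ll}(M)|\le C\mathcal V^{1/2}\Delta_{kl}\|N\|_F\le C\mathcal V^{1/2}\Delta_{kl}\,t^2\|x\|\|y\|_F.$$
Taking expectations gives the bound on $|\gamma_k-\gamma_l|$.

The function $t\|\hat xa\|_F$ is $\sigma$-Lipschitz with mean at most $\sigma\sqrt D$. Gaussian concentration for this function and for $r_k$ gives the last claim. ∎

**Proof of Lemma 9.** By Lemmas 7(a) and 8, with probability $1-Cn^{-2}$, all distinct $i\in G_k$, $j\in G_l$ satisfy
$$|A_{ij}-\gamma_k-\gamma_l-\mathcal E_{kl}|\le C\big(\delta_n+\sigma\Delta_{kl}\sqrt{\log n}\big). \tag{15}$$
Since $\mathcal E_{kl}\ge\Delta_{kl}^2/2$, this implies $A_{ij}\ge\gamma_k+\gamma_l+\Delta_{kl}^2/4-C\delta_n$.

*Lower bound.* Fix $j\in G_l\setminus\{i\}$ and choose $r\in G_l\setminus\{i,j\}$. Then $A_{jr}\le2\gamma_l+C\delta_n$. If $A_{jr}\le A_{ij}$, the expression in braces in (6) is at least $A_{ij}+A_{ir}-A_{jr}$. Otherwise it is at least $A_{ij}\ge2A_{ij}-A_{jr}$. In both cases it is at least $2\gamma_k-C\delta_n$.

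*Upper bound.* Take $j\in G_k\setminus\{i\}$, so that $A_{ij}\le2\gamma_k+C\delta_n$. If $r\in G_l$ is admissible in (6), then $A_{jr}\le A_{ij}$ forces
$$\Delta_{kl}^2\le4\gamma_k+C\delta_n\le C\sigma^2(D+\log n).$$
The right side of (15) is then at most $C\delta_n$. Hence $|A_{ir}-A_{jr}|\le C\delta_n$. ∎

### B.2 Proof of Theorem 3

We now choose $R$ so that $R/\sqrt{p+\log n}\to\infty$ and $\eta=tR\to0$. Let $\mathcal B=\{x\in\mathbb R^D:\|x\|\le R\}$. By rescaling the data, we may assume $\mathcal V=(1+\eta)^2$. Put
$$s_*^2=\frac{\bar\Delta^2(\log n)}{\sigma^2},\qquad s^2=\Big(1-\frac\varepsilon2\Big)s_*^2,\qquad\tau^2=\frac{s^2}{2D},\qquad\kappa=\frac1{m+\tau^{-2}}.$$
Then $s^2\asymp\log n+\sqrt{D\log n/m}=o(R^2)$. By (7),
$$s_*^4=8(s_*^2+2D/m)\log n,\qquad\kappa ms_*^2=\frac{s^2s_*^2}{s^2+2D/m}\ge4\log n. \tag{16}$$
We use centers of the form $(I+t\theta)^2$ and record an observation $V$ as $Y=(V^{1/2}-I)/t$. All statements below are for large $n$.

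**Lemma 13 (Likelihood of one observation).** Let the center be $(I+t\theta)^2$ with $\theta\in\mathcal B$.

(a) For $X\in\mathcal B$, $Y=\theta+X+\rho(\theta,X)$. On $\mathcal B^2$, the map $\rho$ is $C\eta$-Lipschitz and $\|\rho\|\le C\eta R$.

(b) The law of $Y$, restricted to the event $\{I+tX\succ0,\ Y\in\mathcal B\}$, has density
$$p_\theta(y)=\exp\big(-\tfrac12|y-\theta|^2+\omega(\theta,y)\big).$$
On $\mathcal B^2$, the gradient $\nabla\omega$ is $C\eta$-Lipschitz and $\|\nabla_\theta\omega\|\le C\eta R$.

We extend $\rho$ to $\mathbb R^{2D}$ by composing it with the Euclidean projection onto $\mathcal B^2$.

To extend $\omega$ we use Wells's theorem (Azagra et al., 2018, Theorem 3.4). It states that $f$ and $\nabla f$ extend from a subset of a Hilbert space to the whole space, with $\Lambda$-Lipschitz gradient, provided that on the subset
$$f(y)\le f(x)+\tfrac12(\nabla f(x)+\nabla f(y))\cdot(y-x)+\tfrac\Lambda4|x-y|^2-\tfrac1{4\Lambda}|\nabla f(x)-\nabla f(y)|^2 .$$
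A function with $\ell$-Lipschitz gradient on a convex set satisfies this with $\Lambda=3\ell$. So we may take $\nabla\omega$ to be $C\eta$-Lipschitz everywhere, and define $p_\theta(y)$ everywhere by the same formula. It need not be normalized.

With $\pi=N(0,\tau^2I_D)$, let
$$\Psi(y_1,\dots,y_m)=\log\int_{\mathbb R^D}\prod_{r=1}^mp_\theta(y_r)\,\pi(d\theta).$$

**Lemma 14 (Likelihood of a cluster).**

(a) If all $y_r\in\mathcal B/10$, then at least half of this integral comes from $\theta\in\mathcal B$.

(b) Substitute $y_r=\vartheta_r+x_r+\rho(\vartheta_r,x_r)$. Then
$$\Psi(y_1,\dots,y_m)-\kappa\,(\vartheta_1+x_1)\cdot\sum_{r\ge2}(\vartheta_r+x_r)$$
has mixed constant $\Lambda=C\eta\kappa\sqrt m$ in the two arguments $(\vartheta_1,x_1)$ and $(\vartheta_r,x_r)_{r\ge2}$.

#### B.2.1 Proof of main result

*Step 1* (**Construct the prior**). For $k\ge3$, fix the sets $G_k$ outside $[2m]$ and put $V^{(k)}=(k/2K)^2I$. Let $(G_1,G_2)$ be a uniformly random balanced bipartition of $[2m]$. Independently, draw $\theta_1,\theta_2$ i.i.d. from $\pi$, and put $V^{(k)}=(I+t\theta_k)^2$ for $k=1,2$.

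Write $\mu=\theta_2-\theta_1$, so that $\mu/s\sim N(0,I_D/D)$. Let $\mathcal A$ be the event
$$\big||\mu|^2-s^2\big|\le\varepsilon s^2/8,\qquad|\operatorname{diag}\mu|^2\le\varepsilon s^2/8,\qquad\theta_1,\theta_2\in\mathcal B/100.$$
The probability of the first two conditions depends only on $p$ and $\varepsilon$. It is positive for each $p\ge2$ and tends to one as $p\to\infty$. The third condition has probability $1-o(1)$, because $s=o(R)$. Hence $\liminf\mathbb P(\mathcal A)>0$.

On $\mathcal A$, all centers have norm at most $\mathcal V$. By (4) and $\|\mu\|_F^2=2|\mu|^2-|\operatorname{diag}\mu|^2$,
$$\Delta_{12}^2\ge(1-o(1))\,2t^2s^2(1-3\varepsilon/16)\ge(1-\varepsilon)\bar\Delta^2(\log n).$$
The other separations are bounded below, while $\bar\Delta^2(\log n)\to0$. So on $\mathcal A$ the parameter belongs to the class in Theorem 3.

*Step 2* (**Linearize the swap statistics**). In Steps 2 and 3 we condition on $G_1,G_2$ and on $(\theta_1,\theta_2)\in\mathcal A$. All estimates are uniform in these values.

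Put $Y_r=\theta_k+X_r+\rho(\theta_k,X_r)$ for $r\in G_k$, $k=1,2$. The event $\Omega=\{X_r\in\mathcal B/100\text{ for all }r\le2m\}$ has probability $1-o(1)$. On it, the $Y_r$ are the observations and lie in $\mathcal B/10$.

For $i\in G_1$ and $j\in G_2$, let $\ell_{ij}$ be the increase in $\Psi(Y_{G_1})+\Psi(Y_{G_2})$ when $i$ and $j$ are swapped. Let $f_{kl}(x,\mathbf x)$ be the function in Lemma 14(b) with $\vartheta_1=\theta_k$ and $\vartheta_r=\theta_l$ for $r\geq2$. Write $\mathbf X=(X_r)_{r\in G_1\setminus i}$ and $\mathbf X'=(X_r)_{r\in G_2\setminus j}$. Then
$$\ell_{ij}=\kappa(m-1)(X_i-X_j-\mu)\cdot w_{ij}+\mathrm{err}_{ij},$$
where
$$w_{ij}=\mu+\frac1{m-1}\Big(\sum_{r\in G_2\setminus j}X_r-\sum_{r\in G_1\setminus i}X_r\Big),$$
$$\mathrm{err}_{ij}=f_{21}(X_j,\mathbf X)+f_{12}(X_i,\mathbf X')-f_{11}(X_i,\mathbf X)-f_{22}(X_j,\mathbf X').$$

Decompose each $f_{kl}$ into its mean, two centered functions of one argument, and its degenerate part. Lemma 14(b) bounds the resulting terms of $\mathrm{err}_{ij}$ as follows.

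- The means form a mixed difference in the $\vartheta$ variables, of size at most $\Lambda\sqrt m|\mu|^2$.
- The term in $X_i$ alone is the centered version of $\mathbb E_{\mathbf x}(f_{12}-f_{11})(X_i,\mathbf x)$. It is $\Lambda\sqrt m|\mu|$-Lipschitz, and so is the term in $X_j$.
- The terms in $\mathbf X$ alone and in $\mathbf X'$ alone are $\Lambda|\mu|$-Lipschitz.
- The four degenerate parts are covered by Lemma 7(a), with $D_1=D$.

A union bound shows that, with probability $1-o(1)$,
$$\max_{i,j}|\mathrm{err}_{ij}|\le C\eta\kappa m\Big(s^2+s\sqrt{\log n}+\sqrt{D\log n/m}+\log n\Big)=o(\kappa ms_*^2).$$

*Step 3* (**Find a favorable swap**). Choose $I_1\subset G_1$ and $I_2\subset G_2$, each of size $\lceil m/\log n\rceil$. Let
$$w=\mu+\frac1{m-1}\Big(\sum_{r\in G_2\setminus I_2}X_r-\sum_{r\in G_1\setminus I_1}X_r\Big).$$
For $i\in I_1$ and $j\in I_2$, the vector $w_{ij}-w$ is centered Gaussian with covariance at most $C(m\log n)^{-1}I_D$. It is independent of $(X_i,X_j)$. Hence, with probability $1-o(1)$, for all such pairs,
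$$|(X_i-X_j-\mu)\cdot(w_{ij}-w)|\le C(s+\sqrt D)/\sqrt m=o(s_*^2).$$

Chebyshev's inequality gives
$$\mu\cdot w=|\mu|^2+o_P(s_*^2),\qquad|w|^2=(1+o_P(1))(|\mu|^2+2D/m).$$
Given $w$, the variables $X_r\cdot w$ for $r\in I_1\cup I_2$ are i.i.d. $N(0,|w|^2)$. Therefore
$$\max_{i\in I_1,\,j\in I_2}(X_i-X_j)\cdot w=(1+o_P(1))\sqrt{8\log n}\,|w|.$$

Let $\beta=|\mu|^2/s_*^2$, which lies in $[1/4,1-\varepsilon/4]$. Then $\sqrt\beta-\beta\ge\varepsilon/16$. By (16), $8(|\mu|^2+2D/m)\log n\ge\beta s_*^4$. Combining these estimates gives
$$\max_{i,j}\ell_{ij}\ge\big(\sqrt\beta-\beta-o_P(1)\big)\kappa ms_*^2.$$
By (16) again, $\max_{i,j}\ell_{ij}\ge\frac\varepsilon5\log n$ with probability $1-o(1)$.

*Step 4* (**Bound the success probability**). The data from clusters $k\ge3$ are independent of everything else. We condition on them and on any randomization of the estimator. For an unordered balanced bipartition $G$ of $[2m]$ and $\mathbf y\in\mathcal B^{2m}$, put
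$$F_G(\mathbf y)=\prod_{k=1,2}\int_{\mathcal B}\prod_{r\in G_k}p_\theta(y_r)\,\pi(d\theta).$$
By Lemma 13(b), $\int F_G\le1$, and $F_G$ dominates the law of the data given $G$, restricted to $\mathcal A\cap\Omega$. By Lemma 14(a), on $(\mathcal B/10)^{2m}$,
$$\tfrac14\le F_G(\mathbf y)\,e^{-\Psi(y_{G_1})-\Psi(y_{G_2})}\le1.$$

Let $\mathcal S_G\subset(\mathcal B/10)^{2m}$ be the set on which the estimator returns $G$ (together with $G_3,\dots,G_K$) and some swap from $G$ has $\ell_{ij}\ge\frac\varepsilon5\log n$. These sets are disjoint. On $\mathcal S_G$ we have $F_G\le4n^{-\varepsilon/5}\sum_{G'}F_{G'}$. So the average over $G$ of $\int_{\mathcal S_G}F_G$ is at most $4n^{-\varepsilon/5}$.

Together with Step 3, this shows that, uniformly over estimators,
$$\mathbb P(\{\text{exact recovery}\}\cap\mathcal A)\le4n^{-\varepsilon/5}+o(1).$$
Dividing by $\mathbb P(\mathcal A)$ proves the theorem. ∎

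#### B.2.2 Proofs of lemmas

**Proof of Lemma 13.** For symmetric $U,W$ of norm at most $\eta$, define $q_1$ and $q_2$ by
$$P=\big((I+U)(I+W)^2(I+U)\big)^{1/2}=I+U+W+q_1(U,W),$$
$$T=(I+U)^{-1}P(I+U)^{-1}=I+W-U+q_2(U,W).$$
The binomial and Neumann series express $q_1$ and $q_2$ as series in words in $U,W$ of length at least two. The coefficients of the words of length $j$ have absolute sum at most $C^j$. Differentiate term by term in a direction $E=(E_1,E_2)$ and apply Hölder's inequality for Schatten norms. For $q\in\{q_1,q_2\}$ this gives
$$\|q\|\le C\eta^2,\quad\|\partial_Eq\|_F\le C\eta\|E\|_F,\quad\|\partial_Eq\|_1\le C\eta\|E\|_1,\quad\|\partial_E^2q\|_1\le C\|E\|_F^2. \tag{17}$$
Part (a) follows, because $\rho(\theta,x)=q_1(tx,t\theta)/t$.

For (b), take $U=t\theta$ and $W=ty$. The matrix $T$ is the unique positive definite solution of $T(I+U)^2T=(I+W)^2$, so $X=(T-I)/t$. Differentiating this equation at fixed $U$ gives
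$$Q\,dT+dT\,Q^\top=(I+W)\,dW+dW\,(I+W),$$
where $Q=T(I+U)^2$ is similar to $P$. On symmetric matrices, the map $Z\mapsto QZ+ZQ^\top$ has determinant $\mathcal J(Q)=\prod_{i\le j}(\lambda_i(Q)+\lambda_j(Q))$. The change of variables formula therefore gives
$$\omega=-t^{-2}\beta+\log\mathcal J(I+W)-\log\mathcal J(P)+\text{const},\qquad\beta=(W-U)\cdot q_2+\tfrac12|q_2|^2.$$

By (17) and the inequality $|x\cdot y|\le\min\{\|x\|\|y\|_1,\|x\|_F\|y\|_F\}$,
$$|\partial_E\beta|\le C\eta^2\|E\|_1,\qquad|\partial_E^2\beta|\le C\eta\|E\|_F^2.$$
Next, $2\log\mathcal J(P)=\log\det(P\otimes I+I\otimes P)+\log\det(2P)$. Together with (17), this shows that both logarithmic terms in $\omega$ have first derivative at most $Cp\|E\|_1$ and second derivative at most $Cp\|E\|_F^2$ in modulus.

Returning to the variables $(\theta,y)$, the Hessian of $\omega$ has norm at most $C(\eta+t^2p)\le C\eta$. Its first derivative in a direction $E$ is at most $C(\eta^2/t+tp)\|E\|_1\le C\eta R\|E\|_1$ in modulus. By duality, $g=\nabla_\theta\omega$ satisfies $\|g+\operatorname{diag}g\|\le C\eta R$. Taking the diagonal does not increase the operator norm, so $\|g\|\le C\eta R$. ∎

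**Proof of Lemma 14.** Write the integrand, including the density of $\pi$, as $e^{-\Phi(\theta)}$. Let $\mathbb E_*$ denote expectation under the probability measure proportional to it. Then
$$\nabla\Phi(\theta)=\theta/\kappa-\sum_r\big(y_r+\nabla_\theta\omega(\theta,y_r)\big).$$
Since $\kappa m\le1$, we have $\|\kappa\nabla^2\Phi-I\|\le C\eta$ almost everywhere.

(a) By Lemma 13, the map $\theta\mapsto\theta-\kappa\nabla\Phi(\theta)$ is a contraction from $\mathcal B$ into $\mathcal B/5$. So the minimizer $\theta^*$ of $\Phi$ lies in $\mathcal B/5$. Integration by parts gives
$$D=\mathbb E_*[(\theta-\theta^*)\cdot\nabla\Phi]\ge\mathbb E_*|\theta-\theta^*|^2/(2\kappa).$$
Hence $\mathbb E_*|\theta-\theta^*|^2\le2\kappa D\le s^2=o(R^2)$. Markov's inequality proves (a).

(b) By the inequality of Brascamp and Lieb (1976), an $\ell$-Lipschitz function has variance at most $\ell^2/\lambda$ whenever $\nabla^2\Phi\succeq\lambda I$. Here this bound is $(1+C\eta)\kappa\ell^2$. The Cramér–Rao inequality gives $\operatorname{Cov}_*(\theta)\succeq(\mathbb E_*\nabla^2\Phi)^{-1}$. Together they show that $\|\operatorname{Cov}_*(\theta)-\kappa I\|\le C\eta\kappa$.

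The mixed derivative of $\Psi$, in direction $v_1$ for $y_1$ and direction $(v_r)_{r\ge2}$ for the other variables, is
$$\operatorname{Cov}_*\Big(v_1\cdot\big(\theta+\nabla_y\omega(\theta,y_1)\big),\ \sum_{r\ge2}v_r\cdot\big(\theta+\nabla_y\omega(\theta,y_r)\big)\Big).$$
Each $\nabla_y\omega(\cdot,y_r)$ is $C\eta$-Lipschitz. So this covariance differs from $\kappa\,v_1\cdot\sum_{r\ge2}v_r$ by at most $C\eta\kappa|v_1|\sum_{r\ge2}|v_r|$. Thus $\Psi-\kappa\,y_1\cdot\sum_{r\ge2}y_r$ has mixed constant $C\eta\kappa\sqrt m$ in the $y$ variables. The substitution $y_r=\vartheta_r+x_r+\rho_r$, with $\rho_r=\rho(\vartheta_r,x_r)$, is $C$-Lipschitz and preserves this bound up to a constant.

It remains to add
$$\kappa\,\rho_1\cdot\sum_{r\ge2}y_r+\kappa\,(\vartheta_1+x_1)\cdot\sum_{r\ge2}\rho_r.$$
This also has mixed constant $C\eta\kappa\sqrt m$, because $\rho$ is $C\eta$-Lipschitz. ∎
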